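# Near-Optimal Policies for Hidden-State Restless Bandits via Backcasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Whittle's relaxation is the standard benchmark for restless bandits. It is known to be accurate when the arms are fully observed and mix well, but these guarantees do not cover arms that are seen through noise. We determine its worst-case accuracy, up to logarithmic factors, for independent arms that follow arbitrary stationary processes, evolve regardless of the agent's actions, and are observed only when played. When a constant fraction of $n$ arms can be played, the relaxation overestimates the optimal average reward by $O(\sqrt{n+\mathcal I})$, where $\mathcal I$ is the mutual information between the past and the future of the arms. For hidden Markov arms with $S$ states, this is $O(\sqrt{n\log S})$, with no assumption on mixing, filter stability, or indexability. The bound is attained by a policy that restarts each arm periodically from a sampled past. We also construct hidden Markov arms on which every policy falls short of the relaxation by $\Omega(\min\{n,\sqrt{n\log S/\log\log S}\})$.

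## 1 Introduction

A restless bandit (Whittle, 1988) consists of $n$ evolving arms, at most $m$ of which can be played at each timestep. The model is used in channel selection, sensor management, and recommendation. Since exact optimization is intractable (Papadimitriou and Tsitsiklis, 1999), policies are usually designed and evaluated through *Whittle's relaxation*, which enforces the budget only on average. Whittle conjectured that little is lost in this way when there are many arms. For fully observed arms with suitable recurrence properties, the loss in total average reward is now known to be $O(\sqrt n)$ (Hong et al., 2023, 2024).

In many learning problems, however, an agent never sees the state of an arm. It receives a noisy signal, and only when it plays that arm. The relevant state is then a posterior distribution, which ranges over a continuum and need not forget its initial value. How accurate is the relaxation in this setting? For identical copies of one fixed arm, repeating a long finite-horizon policy shows that the loss per arm tends to zero. That argument gives no rate and does not cover general heterogeneous arms. To our knowledge, no rate was known for general hidden Markov arms under the average-reward criterion.

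The difficulty is that a hard budget occasionally denies a play that the relaxed solution wants. The agent then loses an observation, which may have been needed to decide what to observe next. A single denial can therefore be costly for a long time.

We show that this cost is controlled by *predictive information*, the mutual information between an arm's past and its future. Our policy, prioritized backcasting (PB), restarts each arm periodically. After a restart, it watches the arm for $L$ timesteps and samples a past that is consistent with what it saw:

$$\hat Z_{-\infty:0}\sim \mathbb P(Z_{-\infty:0}\in\cdot\mid Z_{1:L}).$$

It then follows the relaxed solution as though the sampled past had occurred.

The intuition is as follows. The past holds a limited amount of information about the future, so at most timescales it adds little to the recent observations. Likewise, the average reward has limited variance, so at most timescales it fluctuates little. At a timescale with both properties, an imagined past is nearly as useful as the real one. Arms with high priority are rarely denied, so they can choose from many timescales and lose very little.

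Our contributions are the following.

1. We bound the gap of the relaxation by $O(\log(en/m)\sqrt{n+\mathcal I})$ for arbitrary heterogeneous stationary arms with total predictive information $\mathcal I$.
2. For $m$ proportional to $n$, we deduce an $O(\sqrt{n\log S})$ bound for hidden Markov arms. With finite observation alphabets, it also holds when the dynamics must be learned.
3. We prove a lower bound that matches this rate up to a factor of $\sqrt{\log\log S}$. The gap per arm always vanishes when $\log S=o(n)$, and can stay bounded away from zero when $\log S$ is of order $n\log n$.

**Structure of the paper.** Section 2 reviews related work, and Section 3 illustrates two sources of loss. Section 4 defines the model, Section 5 describes PB, and Section 6 states the upper and lower bounds. Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

**Asymptotic Optimality in Restless Bandits.** Weber and Weiss (1990) and Verloop (2016) establish asymptotic optimality under a global attractor condition. Gast et al. (2023) obtain exponential rates under an additional non-degeneracy condition. Hong et al. (2023) remove the attractor condition and bound the gap by $\sqrt n$ times a synchronization time. Hong et al. (2024) require only that the optimal single-armed policy induce an aperiodic unichain, and Zhang et al. (2025) treat heterogeneous arms with bounded mixing times. Granting single-armed requests in a fixed order, as we do, appears in the ID policy of Hong et al. (2024). These works allow actions to change the dynamics, which we do not. On the other hand, they require finite, fully observed states, and their constants depend on how quickly arms recover. Finite-horizon bounds (Brown and Smith, 2020) have constants that grow with the horizon.

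**Partially Observed Arms.** For two-state arms whose state is revealed when played, Guha et al. (2010) give a $(2+\epsilon)$-approximation, and Ouyang et al. (2016) prove asymptotic optimality under a recurrence assumption. Work on noisy observations concentrates on the existence and computation of indices in two-state or scalar Gaussian models (Meshram et al., 2018; Dance and Silander, 2019; Liu et al., 2021; Niño-Mora, 2026). Grünewälder and Khaleghi (2019) study stationary arms under mixing conditions.

**Predictive Information and Prediction Across Scales.** The information between past and future was studied as a complexity measure by Bialek et al. (2001). Sharan et al. (2018) apply the chain rule to it to show that short windows suffice for prediction under full observation. We apply the same rule across geometric scales. Liu et al. (2022) model a bandit as a general reward process and act on a posterior sample of an unobserved part of it, namely the future. Our sampling step is of this type. The fact that bounded sequences have stable averages at most scales is used by Drucker (2013) and Qiao and Valiant (2019) for prediction, and by Feige et al. (2017) for competing with stateful policies.

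## 3 Motivation

We describe two coin-tossing games informally. In each there are $n=2m$ coins, at most $m$ can be tossed per timestep, and a head pays one unit.

### 3.1 Coins That Never Change

Suppose each coin is two-headed or two-tailed with equal probability. An agent soon learns which is which. The expected number of two-headed coins is $m$, so the relaxation earns $m$ per timestep. Under the hard budget, a surplus of good coins cannot make up for a shortage, and the agent earns about $m-\sqrt{n/(8\pi)}$. This is the familiar $\sqrt n$ loss.

### 3.2 Coins That Carry a Secret

Now divide time into epochs of length $H$. In each epoch, every coin follows a random schedule of heads and tails. Each toss also displays a random string of $H$ bits, and the XOR of the strings at the heads is the schedule for the next epoch.

After watching one whole epoch, a relaxed agent can toss each coin exactly when it will land heads. Under the hard budget this fails. At some timestep of a long epoch, the number of heads exceeds $m$ by about $\sqrt{n\log H}$. That many coins miss a head, and the agent knows nothing about their next schedules.

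No bound in terms of $n$ alone can therefore improve on order $n$. This game uses a secret of $H$ bits. Theorem 2 obtains the same effect with only $O(\log H\log\log H)$ bits, and Theorem 1 shows that order $\log H$ bits are needed.

## 4 Models and Definitions

A *bandit* consists of integers $1\le m\le n$ and $n$ independent arms. Arm $a$ is a process $(Z_{t,a})_{t\in\mathbb Z}$ in a standard Borel space, together with a reward function $r_a$ taking values in $[0,1]$. Each process has a known law that is invariant under time shifts. We omit the subscript $a$ when discussing a single arm.

At each timestep $t\ge1$, a *policy* selects a set $A_t$ of arms, using its earlier observations and independent randomness. It observes $Z_{t,a}$ for $a\in A_t$. Its long-run reward is

$$\mathrm{Return}(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\sum_{a\in A_t}r_a(Z_{t,a}).$$

**Definition 1 (Relaxation Gap).** Let $\mathrm{Opt}$ be the supremum of $\mathrm{Return}(\pi)$ over policies with $|A_t|\le m$ for all $t$. Let $\mathrm{Rel}$ be the supremum over policies with $\limsup_T \frac1T\sum_{t\le T}\mathbb E|A_t|\le m$. We write $\mathrm{Gap}=\mathrm{Rel}-\mathrm{Opt}$.

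Requiring exactly $m$ plays would not change these values, since rewards are nonnegative and extra observations can be ignored.

**Definition 2 (Predictive Information).** The predictive information of arm $a$ is $I_a=\mathbb I(Z_{-\infty:0,a};Z_{1:\infty,a})$, where $\mathbb I$ denotes mutual information in nats. We write $\mathcal I=\sum_a I_a$.

**Example 1 (Hidden Markov Arm).** A stationary hidden state $X_t$ takes $S$ values. Given $X_t$, the pair $(Z_t,X_{t+1})$ is drawn from a fixed kernel, independently of the past. Since $X_1$ separates the past from the future, $I\le\ln S$.

**Example 2 (Autoregressive Arm).** The hidden state $X_t$ is a stationary Gaussian AR(1) process with coefficient $\gamma\in(-1,1)$, and $Z_t$ is its output through any memoryless channel. By data processing, $I\le\mathbb I(X_0;X_1)=\frac12\ln\frac1{1-\gamma^2}$.

## 5 Prioritized Backcasting

### 5.1 Decoupling the Arms

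A *routine* of length $N$ is a randomized policy for one arm over $N$ timesteps that begins with no observations. Its *reward rate* $g$ and *play rate* $p$ are its expected reward and expected number of plays, divided by $N$. Note that $g\le p$.

If $p>p_0$, we can *thin* the routine to play rate $p_0$ by running it with probability $p_0/p$ and otherwise idling. This lowers the reward rate by at most $p-p_0$.

**Lemma 1.** *For every $\eta>0$, there are routines for the $n$ arms with $\sum_a p_a\le m$ and $\sum_a g_a\ge\mathrm{Rel}-\eta$.*

The proof is in Appendix A. These routines may be so long that a hard budget would almost always interrupt them, so we must shorten them.

### 5.2 Imagining a Past

Fix a routine of length $N$. Partition $\mathbb Z$ into blocks of length $N$ with a uniformly random offset, and run an independent copy of the routine in each block. We call this the *stationary version* of the routine. Let $Q_t\in\{0,1\}$ indicate whether it plays at time $t$.

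Given integers $L<M$, the *backcast routine* of length $M$ proceeds as follows. It

1. **watches** the arm by playing at times $1,\dots,L$;
2. **samples** $\hat Z_{-\infty:0}\sim\mathbb P(Z_{-\infty:0}\in\cdot\mid Z_{1:L})$;
3. **follows**, at times $L+1,\dots,M$, the decisions that the stationary version makes on the sequence $(\hat Z_{-\infty:0},Z_{1:\infty})$.

Every observation needed in Step 3 has been imagined, seen in Step 1, or seen earlier in Step 3. Only the last $N$ imagined observations are ever used.

### 5.3 The Algorithm

Set $\Lambda=4+\ln(n/m)$, $\theta=1/\Lambda$, and $b_a=(1+I_a)^{1-\theta}$.

> **Algorithm 1: Prioritized backcasting (PB)**
>
> **Input:** routines with rates $(g_a,p_a)$ and $\sum_a p_a\le m$.
>
> **Rank:** label the arms so that $p_a/b_a$ is nonincreasing in $a$. Larger labels have higher priority. The *headroom* of arm $a$ is $x_a=m-\sum_{a'>a}p_{a'}$.
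>
> **Shorten:** replace routine $a$ by the routine of Lemma 3 with $k=x_a^2/(4m)$. Call its length $M_a$. Divide time into blocks of length $M_a$ with an independent uniform offset.
>
> **For** $t=1,2,\dots$
> 1. **restart:** each arm whose block begins at $t$ becomes active and starts a fresh copy of its routine;
> 2. **play:** grant the requests of active arms in order of priority, up to $m$ of them;
> 3. **suspend:** each arm whose request was denied is inactive until its next block.

Arms are inactive before their first restart. If $x_a=0$, then $p_a=0$, and arm $a$ uses the idle routine of length one.

## 6 Gap Analyses

### 6.1 The Cost of Restarting

For the stationary version of a routine with rates $(g,p)$, define

$$Y_T=\frac1T\sum_{t=1}^T\big(Q_t\,r(Z_t),\,Q_t\big)\in[0,1]^2,\qquad v(T)=\mathbb E\|Y_T-(g,p)\|^2\le\frac12 .$$

**Lemma 2.** *Let $M=2^jL$ for integers $j,L\ge1$. After thinning if necessary, the backcast routine has play rate at most $p$ and reward rate at least*

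$$g-2^{-j}-4\,\mathbb I(Z_{-\infty:0};Z_{L+1:M}\mid Z_{1:L})-j\,\big(v(L)-v(M)\big).$$

The error is linear in the conditional information. Pinsker's inequality would give its square root, which would leave factors of $\log n$ in the final bound. The last two terms both telescope across scales, and this yields the following.

**Lemma 3.** *Consider a routine with rates $(g,p)$ for an arm with predictive information $I$. For all $k>0$ and $\theta\in(0,1/4]$, there is a routine of length at most $2^k$ with play rate at most $p$ and reward rate at least*

$$g-\frac{13}{\theta^2}\Big(\frac{1+I}{k}\Big)^{1-\theta}.$$

Both lemmas are proved in Appendix B.

### 6.2 The Cost of Interruptions

An arm with headroom $x_a$ is denied with probability at most $e^{-x_a^2/(2m)}$ per timestep. Its blocks are short enough for a union bound to apply.

**Lemma 4.** *If $g'_a$ is the reward rate of the shortened routine of arm $a$, then*

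$$\mathrm{Return}(\pi_{\mathrm{PB}})\ge\sum_a g'_a-\sqrt{\pi m}.$$

The proof is in Appendix C.

### 6.3 A Bound for General Arms

Adding the two costs gives our main result, which is proved in Appendix D.

**Theorem 1.** *There is a universal constant $C$ such that every bandit satisfies*

$$\mathrm{Gap}\le C\Big(4+\ln\frac nm\Big)\sqrt{n+\mathcal I}.$$

*Given the routines of Lemma 1, PB earns within this amount plus $\eta$ of $\mathrm{Rel}$.*

Examples 1 and 2 give two immediate consequences.

**Corollary 1.** *Suppose $m\ge\alpha n$ for some $\alpha>0$. There is a constant $C_\alpha$, depending only on $\alpha$, such that:*

1. *hidden Markov arms with at most $S$ states satisfy $\mathrm{Gap}\le C_\alpha\sqrt{n\ln(eS)}$;*
2. *autoregressive arms with $|\gamma_a|\le\gamma<1$ satisfy $\mathrm{Gap}\le C_\alpha\sqrt{n\ln\frac{e}{1-\gamma^2}}$.*

A continuous prior over unknown dynamics can make $I_a$ infinite. This information need only be learned once, however, and it does not enlarge the gap.

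**Proposition 1.** *Suppose the observation alphabets are finite, and each arm follows a stationary ergodic law $\Theta_a$ drawn independently from a known prior. Then the bound on $\mathrm{Gap}$ in Theorem 1 holds with $I_a$ replaced by $\mathbb I(Z_{-\infty:0,a};Z_{1:\infty,a}\mid\Theta_a)$.*

In particular, part 1 of Corollary 1 holds for irreducible hidden Markov arms with finite alphabets and unknown parameters, under any prior. The proof is in Appendix E.

### 6.4 A Nearly Matching Lower Bound

**Theorem 2.** *There are universal constants $c,C,J_0>0$ with the following property. For all integers $J_0\le J\le m\le n/2$, there is a bandit in which at most $2m$ arms are hidden Markov with $\ln S\le CJ\ln J$, the other arms are identically zero, and*

$$\mathrm{Gap}\ge c\sqrt{mJ}.$$

The proof, in Appendix F, replaces the long secret of Section 3.2 by a tree of short pointers. Each pointer tells the agent where to read the next two.

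Taking $J$ as large as the information allows gives a gap of order $\min\{m,\sqrt{\mathcal I/\ln(\mathcal I/m)}\}$ whenever $m$ and $\mathcal I/m$ exceed a constant. In this range, Theorem 1 and the trivial bound $\mathrm{Gap}\le m$ are therefore tight up to logarithmic factors for $\mathcal I\ge n$ and $m\le n/2$. Taking $J$ of order $\min\{m,\ln S/\ln\ln S\}$ gives the corresponding statement for hidden states.

**Corollary 2.** *Fix $\alpha\in(0,1/2]$ and let $m=\lfloor\alpha n\rfloor$. For all sufficiently large $n$ and $S$, the supremum of the gap over hidden Markov arms with at most $S$ states satisfies*

$$c_\alpha\min\Big\{n,\sqrt{\frac{n\ln S}{\ln\ln S}}\Big\}\le\sup\mathrm{Gap}\le C_\alpha\min\big\{n,\sqrt{n\ln S}\big\}.$$

## 7 Concluding Remarks

We have shown that predictive information determines the worst-case accuracy of Whittle's relaxation, up to logarithmic factors, when actions affect only what is observed. For a sufficiently large fixed number of hidden states and $m=\lfloor n/2\rfloor$, the worst-case gap is exactly of order $\sqrt n$, however slowly the arms mix.

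Several questions remain. The bounds in Corollary 2 differ by a factor of $\sqrt{\ln\ln S}$. PB rounds a relaxed solution but does not compute one, and computing one requires solving single-armed partially observed problems. The blocks of high-priority arms can be very long, so the guarantee concerns average reward and does not extend as stated to short horizons. Finally, our results concern the value of the relaxation and make no claim about Whittle's index policy.

## Appendix A. Decoupling: Proof of Lemma 1

By Definition 1, there are a policy and a horizon $N$ such that, over the first $N$ timesteps, the average reward is at least $\mathrm{Rel}-\eta/2$ and the average number of plays is at most $m+\eta/2$.

Let routine $a$ run this policy on the real arm $a$ and on internally simulated copies of the other arms. The arms are independent, so the routine has the same reward and play rates as arm $a$ has under the policy. If the total play rate exceeds $m$, thin all routines by a common factor until it equals $m$. This costs at most $\eta/2$. ∎

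## Appendix B. Shortening a Routine: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We first bound the fluctuation of $Y_T$ across scales. The process $(Z_t,Q_t)$ is stationary, so $Y_{2T}=(Y_T+Y_T')/2$, where $Y_T'$ has the same law as $Y_T$. The parallelogram identity gives

$$\mathbb E\|Y_{2T}-Y_T\|^2=v(T)-v(2T).$$

Writing $Y_M-Y_L$ as a sum of $j$ such increments and applying Cauchy–Schwarz, we obtain

$$\mathbb E\|Y_M-Y_L\|^2\le j\,\big(v(L)-v(M)\big).\tag{1}$$

Let $U$ collect the offset and internal randomness of the stationary version. Let $P$ be the law of $(U,Z_{-\infty:0},Z_{1:M})$ and $\hat P$ the law of $(U,\hat Z_{-\infty:0},Z_{1:M})$. The two laws agree on $U$ and the coordinates up to time $L$. Under $\hat P$, the past is conditionally independent of $Z_{L+1:M}$ given $Z_{1:L}$. Hence

$$\mathrm{KL}(P\|\hat P)=\mathbb I(Z_{-\infty:0};Z_{L+1:M}\mid Z_{1:L})=:\iota .$$

Let $f$ and $\hat f$ be densities of $P$ and $\hat P$ with respect to a common measure. The squared Hellinger distance satisfies $\int(\hat f^{1/2}-f^{1/2})^2\le\iota$. Moreover,

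$$\hat f-f=(\hat f^{1/2}-f^{1/2})^2+2f^{1/2}(\hat f^{1/2}-f^{1/2}).$$

By Cauchy–Schwarz, every random variable $X$ with $|X|\le1$ therefore satisfies

$$|\mathbb E_{\hat P}X-\mathbb E_PX|\le\iota+2\sqrt{\iota\,\mathbb E_PX^2}\le2\iota+\mathbb E_PX^2.\tag{2}$$

Write $(\hat g,\hat p)=\mathbb E_{\hat P}Y_M$. The variable $Y_L$ depends only on $U$ and the coordinates up to time $L$, so

$$\mathbb E_{\hat P}Y_L=\mathbb E_PY_L=\mathbb E_PY_M=(g,p).$$

Apply (2) to each coordinate of $Y_M-Y_L$, add the results, and use (1):

$$|\hat g-g|+|\hat p-p|\le4\iota+j\,\big(v(L)-v(M)\big).$$

The backcast routine makes the plays of the stationary version under $\hat P$, together with at most $L$ more. Its reward rate is thus at least $\hat g$, and its play rate is at most $\hat p+2^{-j}$. Thinning to play rate $p$ costs at most $|\hat p-p|+2^{-j}$. ∎

**Proof of Lemma 3.** Let $z=k/(1+I)$. If $z\le4$, the claimed loss exceeds one, and the idle routine of length one suffices.

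Otherwise, set $j=\lceil\log_2z\rceil$ and $s=\lfloor k/j\rfloor$. Since $j\le z\le k$, we have $s\ge1$ and $s\ge k/(2j)$. Consider the $s$ pairs

$$(L,M)=(2^{ji},2^{j(i+1)}),\qquad 0\le i<s.$$

All of them have $M\le2^k$. By the chain rule, their conditional information terms in Lemma 2 sum to at most $I$. Their differences $v(L)-v(M)$ sum to at most $1/2$. For one of the pairs, the loss is therefore at most

$$2^{-j}+\frac{4I+j/2}{s}\le\frac1z+\frac{8jI+j^2}{k}\le\frac{9j^2}{z}.$$

The inequality $\ln y\le 2y^{\theta/2}/(e\theta)$ gives $j^2\le\log_2^2(2z)\le1.4\,z^\theta/\theta^2$. The loss is thus at most $13\,\theta^{-2}z^{\theta-1}$. ∎

## Appendix C. Interruptions: Proof of Lemma 4

Imagine running each shortened routine to completion in every one of its blocks, ignoring the budget. Call the resulting plays *nominal requests*. They are independent across arms. Because of the uniform offset, arm $a$ makes a nominal request at any given time with probability at most $p_a$. Under PB, an active arm makes exactly its nominal requests, and an inactive arm makes none.

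Arm $a$ can be denied at time $t$ only if at least $m$ arms of higher priority make nominal requests at $t$. Their expected number is at most $m-x_a$. By the Chernoff bound, this event has probability at most

$$e^{x_a}(1-x_a/m)^m\le e^{-x_a^2/(2m)}.$$

Since $M_a\le e^{x_a^2/(4m)}$, the event occurs somewhere in a given block with probability at most $e^{-x_a^2/(4m)}$. It is independent of the observations and randomness of arm $a$. Arm $a$ therefore earns at least $g_a'(1-e^{-x_a^2/(4m)})$ per timestep in the long run.

Finally, $g'_a\le p_a$ and $x_a\ge p_1+\dots+p_a$, so

$$\sum_a g_a'\,e^{-x_a^2/(4m)}\le\sum_a p_a\,e^{-(p_1+\dots+p_a)^2/(4m)}\le\int_0^\infty e^{-x^2/(4m)}\,dx=\sqrt{\pi m}.\qquad∎$$

## Appendix D. The General Bound: Proof of Theorem 1

We may assume that $\mathcal I<\infty$. Let $W=n+\mathcal I$, $B_a=b_1+\dots+b_a$, and $B=B_n$. By concavity, $B\le n^\theta W^{1-\theta}$.

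The arms above $a$ have the smallest ratios $p_{a'}/b_{a'}$. Their total play rate is therefore at most $m(B-B_a)/B$, which gives

$$x_a\ge mB_a/B.\tag{3}$$

By Lemma 3, and because $g_a'\ge0$,

$$g_a-g'_a\le\min\Big\{p_a,\ 13\Lambda^2\,b_a\,(4m/x_a^2)^{1-\theta}\Big\}.$$

Let $x_*=\Lambda\sqrt W$. The arms with $x_a\le x_*$ form an initial segment. Since $x_a\ge p_1+\dots+p_a$, they lose at most $x_*$ in total.

For the remaining arms, we use (3) and compare the sum with an integral:

$$\sum_{a:\,x_a>x_*}b_a\,x_a^{2\theta-2}\le\int_0^\infty\max\Big\{x_*,\frac{mu}{B}\Big\}^{2\theta-2}du=\frac Bm\Big(1+\frac1{1-2\theta}\Big)x_*^{2\theta-1}\le\frac{3B}{m}\,x_*^{2\theta-1}.$$

Their total loss is at most

$$156\,\Lambda^2\,(n/m)^\theta\,W^{1-\theta}x_*^{2\theta-1}=156\,(n/m)^\theta\,\Lambda^{2/\Lambda}\,\Lambda\sqrt W\le849\,\Lambda\sqrt W,$$

because $(n/m)^\theta\le e$ and $\Lambda^{2/\Lambda}\le2$ for $\Lambda\ge4$. Lemmas 1 and 4 now give

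$$\mathrm{Return}(\pi_{\mathrm{PB}})\ge\mathrm{Rel}-\eta-850\,\Lambda\sqrt W-\sqrt{\pi m}\ge\mathrm{Rel}-\eta-851\,\Lambda\sqrt W.$$

Letting $\eta\to0$ completes the proof. ∎

## Appendix E. Unknown Dynamics: Proof of Proposition 1

Suppose first that the agent is told $\Theta_a$ and samples the past conditionally on $(\Theta_a,Z_{1:L,a})$. Include $\Theta_a$ in both laws $P$ and $\hat P$ of Appendix B. Then $\iota$ is also conditioned on $\Theta_a$, and every other step is unchanged. This agent attains the claimed bound, up to $\eta$.

Its shortened routine for arm $a$ is a probability vector $\mu_a$, depending on $\Theta_a$, over the finitely many deterministic routines of length $M_a$. An agent who is not told $\Theta_a$ can first play each arm for $N$ consecutive timesteps. It can then use $\hat\mu_a$, the conditional mean of $\mu_a$ given those observations.

By the ergodic theorem, $\Theta_a$ is almost surely a function of $Z_{1:\infty,a}$. Stationarity and martingale convergence give $\mathbb E\|\hat\mu_a-\mu_a\|_1\to0$ as $N\to\infty$.

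Give the two agents the same offsets, and couple their draws of deterministic routines maximally in every block. By induction on priority, the plays at a late time $t$ depend only on the observations and draws in blocks that meet $[t-\sum_aM_a,\,t]$. The number of these blocks is bounded independently of $t$ and $N$. The difference between the two agents' returns therefore tends to zero as $N\to\infty$. ∎

## Appendix F. The Lower Bound: Proof of Theorem 2

Throughout this appendix, addition of bit strings means XOR.

### F.1 The Hard Arm

Let $L_j=2^{22+j}$ for $0\le j\le J$. For $j\ge1$, let $q_j$ be the least power of two that is at least $200j^2$. Then $q_j^2$ divides $L_j$, and $\sum_j1/q_j\le0.01$. Time is divided into epochs of $H=(2^{J+2}-2)L_0$ slots, numbered $0,\dots,H-1$.

**Nodes.** Each epoch has nodes $w=(j,i)$ with $0\le j\le J$ and $2\le i<2^{J+2-j}$. Node $w$ occupies the interval

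$$B_w=[(i-2)L_j,\ (i-1)L_j).$$

Nodes with $j=0$ are *leaves*, and the others are *internal*. An internal node $(j,i)$ has children $(j-1,2i)$ and $(j-1,2i+1)$. Nodes with $i\in\{2,3\}$ have no parent and are *roots*. The following facts are immediate.

- **(F1)** The leaf intervals partition the epoch. Any two node intervals are nested or disjoint.
- **(F2)** A node's interval ends before the intervals of its children begin.
- **(F3)** The leaves below $w=(j,i)$ have total length $L_j$ and lie in $B_w^+=[(i-2)L_j,(i+1)L_j)$. If $B_w\subseteq B_{w'}$, then $B_w^+\subseteq B_{w'}^+$.

**Addresses.** Each node has an *address* $\xi_w$, a bit string that selects a set $C_w\subseteq B_w$.

For a leaf, split $B_w$ into consecutive pairs of slots. The address has one bit per pair and selects one slot from each pair.

For an internal node at level $j$, split $B_w$ into $q_j^2$ equal cells indexed by $\mathbb F_{q_j}^2$. The address is a pair $(\alpha,\beta)\in\mathbb F_{q_j}^2$. It selects the cells $(x,\alpha x+\beta)$ for $x\in\mathbb F_{q_j}$.

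Let $R$ be the union of $C_w$ over the leaves, and $E$ the union over all nodes. Slots in $R$ have reward one, and all others have reward zero. We call the slots in $E$ *essential*. Then

$$|R|=H/2,\qquad |E\setminus R|\le0.01H.\tag{4}$$

**Dynamics.** The *key* $K_e$ of epoch $e$ is the list of its root addresses. For each internal node $w$ and each $t\in B_w$, draw an independent uniform *mask* $u_{w,t}$. The concatenated addresses of the two children of $w$ are

$$\sum_{t\in C_w}u_{w,t}.$$

For each slot $t$, also draw an independent uniform *payload* $y_t$ of the same length as a key, and set

$$K_{e+1}=\sum_{t\in E}y_t.$$

The observation at slot $t$ of epoch $e$ consists of $t$, the reward, the previous key $K_{e-1}$, the payload $y_t$, and the masks $u_{w,t}$ with $t\in B_w$.

Each key is uniform, so the sequence of epochs has a stationary two-sided version. A uniformly random shift in $\{0,\dots,H-1\}$ makes the arm stationary.

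**Number of states.** The arm is hidden Markov. Its state records the slot number, the current and previous keys, one running sum per level, and the running sum of payloads. It also records the non-root addresses that have been determined and whose intervals have not ended. There are at most two of these per level. An address at level $j$ has $O(\ln(j+2))$ bits, so $\ln S=O(J\ln J)$.

### F.2 The Relaxed Value

Let $p=\mathbb E|E|/H$, which lies in $[0.5,0.51]$ by (4). Take $n'=\lfloor m/p\rfloor\le2m$ independent hard arms, and let the other arms be identically zero. Note that $0\le m-pn'<1$.

A relaxed agent can play an arm continuously until it has seen a whole epoch $e$ and the following slot. It then knows $K_e$ and all masks and payloads of that epoch, and hence $K_{e+1}$. By (F2), it can thereafter play exactly the essential slots, learning each address before it is needed. Therefore

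$$\mathrm{Rel}\ge n'/2.\tag{5}$$

### F.3 One Miss Spoils the Next Epoch

Fix any policy and condition on the shifts. For a given hard arm and epoch, let $O$ be the set of slots at which the arm is played. Call the epoch *broken* if $E\not\subseteq O$.

**Lemma 5.** *Suppose epoch $e-1$ of a hard arm begins at or after time one. Conditioned on that epoch being broken, epoch $e$ satisfies $\mathbb E|O\triangle R|\ge0.06H$.*

**Proof.** In epoch $e$, call an internal node $w$ *read* if $C_w\subseteq O$, and *heavy* if $|O\cap B_w|\ge\frac34|B_w|$. Call a node *blind* if it is a root or its parent is not read. Let $\mathcal E_w$ be the event that epoch $e-1$ is broken and $w$ is blind.

*Step 1: blind addresses are uniform.* We regard $K_{e-1}$ and the masks and payloads from epoch $e-1$ onward as the underlying variables. These masks and payloads are independent, uniform, and independent of everything earlier.

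The address $\xi_w$ is a sum of components of masks or payloads over a set of earlier slots. On $\mathcal E_w$, at least one of these slots was not played. Let $\tau$ be the first such slot.

Fix a slot $s$ and a string $d$. Consider the map that adds $d$ to the relevant component at slot $s$ and leaves all other underlying randomness fixed, including that of the policy and of the other arms. This map is a measure-preserving involution.

On $\mathcal E_w\cap\{\tau=s\}$, the map replaces $\xi_w$ by $\xi_w+d$. The altered component is never observed. The only other observations that can change before the end of epoch $e$ are rewards in leaves at or below $w$. Hence all plays through the end of epoch $e$ are unchanged up to and including the first slot whose reward changes. In particular, the map preserves $\mathcal E_w\cap\{\tau=s\}$. Given $\mathcal E_w$, it follows that:

- if $w$ is internal, then by (F2), $\xi_w$ is uniform and independent of $O\cap B_w$;
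- if $w$ is a leaf, then the bit of each pair is uniform and independent of whether the first slot of that pair is played.

*Step 2: a blind node is rarely read unless it is heavy.* This is the pairwise-independence argument of Chor and Goldreich (1989). If an internal node $w$ at level $j$ is not heavy, then at least a quarter of its cells contain an unplayed slot. Let $X$ count such cells on the line $\xi_w$.

Given $\mathcal E_w$ and $O\cap B_w$, the variable $X$ is a sum of pairwise independent indicators with mean at least $q_j/4$. Its variance is at most its mean. By Chebyshev's inequality, $w$ is read with conditional probability at most $4/q_j$.

*Step 3: counting leaves.* All expectations in this step are conditioned on epoch $e-1$ being broken. For each leaf, consider the lowest blind node on the path from its root. If that node is internal, then it is read, since otherwise its child would be blind. Every leaf thus belongs to at least one of three groups.

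- **Blind leaves.** By Step 1, the first slot of each of their pairs lies in $O\triangle R$ with probability $1/2$. Their expected total length is at most $4\,\mathbb E|O\triangle R|$.
- **Leaves below a heavy node.** Exactly half of each node interval lies in $R$, so at least a quarter of a heavy interval lies in $O\setminus R$. By (F1), the maximal heavy intervals are disjoint and have total length at most $4|O\triangle R|$. By (F3), this group has total length at most $12|O\triangle R|$.
- **Leaves below a blind node that is read but not heavy.** By Step 2 and (F3), their expected total length is at most $\sum_j(4/q_j)H\le0.04H$.

Therefore $H\le16\,\mathbb E|O\triangle R|+0.04H$. ∎

### F.4 Misses Are Unavoidable

Let $N_t$ be the number of hard arms for which time $t$ is essential, and let

$$\omega=\mathbb E\max_{1\le t\le H}(N_t-m)^+.$$

**Lemma 6.** *There is a universal constant $c_2>0$ such that $\omega\ge c_2\sqrt{mJ}$, provided that $J_0$ is large enough.*

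**Proof.** We first record a binomial estimate. There is a constant $c_0>0$ such that

$$\mathbb P\big(\mathrm{Bin}(l,\tfrac12)\ge l/2+c_0\sqrt l\big)\ge\tfrac14\qquad\text{for all }l\ge2.$$

For large $l$ this follows from the central limit theorem. For the finitely many remaining values it follows from $\mathbb P(\mathrm{Bin}(l,\frac12)>l/2)\ge\frac14$. Splitting $k$ trials into $\lfloor J/2\rfloor$ nearly equal groups gives a constant $c_1>0$ with

$$\mathbb P\big(\mathrm{Bin}(k,\tfrac12)\ge k/2+c_1\sqrt{kJ}\big)\ge2^{-J}\qquad\text{for }2\le J\le k.\tag{6}$$

Next, all addresses are independent and uniform. To see this, reveal them epoch by epoch and from parents to children. Each new key or sibling pair is a sum of fresh uniform variables over a nonempty set that has already been determined.

Let $G_t$ count the hard arms for which $t$ lies in $C_w$ for some internal node $w$. Then $G_t\sim\mathrm{Bin}(n',\rho)$, where $\rho\le0.01$ and $p=(1+\rho)/2$. Condition on the shifts and on all internal addresses. The times $2,4,\dots,H$ fall in distinct pairs of every arm, so at these times the variables

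$$N_t=G_t+\mathrm{Bin}(n'-G_t,\tfrac12)$$

are conditionally independent.

Call $t$ *typical* if $|G_t-\rho n'|\le\sqrt{n'}$. By Chebyshev's inequality, each time is typical with probability at least $0.99$. By Markov's inequality, with probability at least $1/2$ there are at least $H/4\ge2^J$ typical even times.

Since $m\ge J_0$ is large, a typical time has $n'-G_t\ge m\ge J$. The conditional mean of $N_t$ at such a time is at least $m-1-\sqrt m$. By (6), with conditional probability at least $2^{-J}$,

$$N_t-m\ge c_1\sqrt{mJ}-1-\sqrt m\ge\tfrac12c_1\sqrt{mJ}.$$

This occurs at some even time with overall probability at least $(1-e^{-1})/2$. ∎

### F.5 Completing the Proof

Fix a policy with $|A_t|\le m$, and let $T$ be a multiple of $H$. Let $\Phi$ be the expected number of broken epochs contained in $[1,T]$, summed over the hard arms.

At time $t$, at least $(N_t-m)^+$ arms miss an essential slot. Split $[1,T]$ into windows of length $H$. Each epoch meets at most two windows, so by stationarity,

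$$\Phi\ge\frac{T}{2H}\,\omega-O(n').\tag{7}$$

For epoch $e$ of a hard arm, define $D_e=|O\triangle R|-|E\setminus R|$. Twice the reward minus the number of plays in that epoch equals

$$2|O\cap R|-|O|=H-|E|-D_e.\tag{8}$$

Let $F_e$ indicate that epoch $e$ is broken. If $F_e=0$, then $O\supseteq E$ and $D_e\ge0$. In all cases, (4) gives $D_e\ge|O\triangle R|-0.01H$. Hence

$$D_e\ge F_{e-1}\big(|O\triangle R|-0.01H\big)-0.01H\,F_e .$$

By Lemma 5,

$$\mathbb ED_e\ge0.05H\,\mathbb EF_{e-1}-0.01H\,\mathbb EF_e.$$

Now sum (8) over the hard arms and the epochs in $[1,T]$. There are at most $mT$ plays, and the boundary epochs contribute $O(n'H)$. The expected total reward $V_T$ therefore satisfies

$$2V_T\le mT+n'(1-p)T-0.04H\,\Phi+O(n'H).$$

Substitute (7), divide by $2T$, and let $T\to\infty$. Using $m-pn'<1$ and (5), we obtain

$$\mathrm{Opt}\le\frac{n'}2+\frac12-0.01\,\omega\le\mathrm{Rel}+\frac12-0.01\,\omega .$$

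By Lemma 6, $\mathrm{Gap}\ge0.01\,c_2\sqrt{mJ}-\frac12$. This is at least $c\sqrt{mJ}$ for a universal $c>0$ once $J_0$ is large enough. ∎
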